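\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{A Short Derivation of the Waiting Times\\ in a Polling Model with Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable cyclic polling system with Poisson arrivals and independent, generally distributed service and switch-over times. Every queue has several nonpreemptive priority levels, each served in order of arrival. Boon, Adan and Boxma expressed the transforms of the steady-state waiting times under gated, exhaustive and globally gated service in terms of those of the cycle and intervisit times. We obtain all three formulas by giving each customer a weight and adding up the changes in the product of the weights. With the right weights, the services of higher priority customers in an exhaustive queue contribute nothing on average, and one linear equation for the transform remains. No delay cycles, completion times, workload distributions or decomposition theorems are needed.
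\end{abstract}

\section{Introduction}\label{intro}

In a polling model one server attends to the queues $Q_1,\dots,Q_N$ in turn, and needs some time to move from each queue to the next. In the model of this paper the customers of $Q_i$ are divided into $K_i$ priority levels, which fix the order of service during a visit. Priorities of this kind are used to protect urgent traffic in communication and production systems.

Wierman, Winands and Boxma \cite{wierman} found the mean waiting times. Boon, Adan and Boxma \cite{bab} found the Laplace-Stieltjes transforms (LSTs) of the steady-state waiting time distributions, for Poisson arrivals, independent general service and switch-over times, and a load below one. Their main results are Theorems 3.2 (gated service) and 3.3 (exhaustive service) of \cite{bab}. We give a simpler proof of both, under the same assumptions, and also obtain their formulas for globally gated service and for preemptive resume.

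The exhaustive case is the hard one. Following Kella and Yechiali \cite{kella}, the proof in \cite{bab} cuts time into two kinds of delay cycles and computes the fraction of time spent in each. It then extends service and intervisit times by high priority busy periods, and applies the decomposition theorem of Fuhrmann and Cooper \cite{fuhrmann} to the resulting vacation queue. Another classical approach to priority queues first finds the distribution of the work ahead of an arriving customer, and then the busy period that this work starts; see Tak\'acs \cite{takacs} and the level crossing analysis of Shanthikumar \cite{shanthikumar}. Busy periods are still the central tool in the recent work of Ramakrishna, Peng and Scully \cite{ramakrishna}.

Our proof computes no intermediate distribution. Each customer in $Q_i$ gets a weight, and we follow the product of the weights of those present. Under exhaustive service the product equals $1$ whenever the server leaves $Q_i$, so its increments over a cycle add up to zero. For a given level, the weights can be chosen so that services at higher levels have mean increment zero. Services at lower levels and the intervisit period all start with product $1$, so their mean increments are explicit. The only term left is a known multiple of the LST that we want. The same bookkeeping handles gated and globally gated service. There the proof in \cite{bab} is already short and the gain is smaller: we avoid the joint distribution of the past and residual cycle time.

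The ingredients have a long history. The closest earlier method is the analysis of the $M/G/1$ priority queue at departure epochs by Kesten and Runnenburg \cite{kesten} and Miller \cite{miller}. That method sets up a functional equation for the joint queue length generating function and determines its unknown functions from zeros of the coefficients. Our weights are such zeros. Balancing service beginnings against service completions in a polling system is due to Eisenberg \cite{eisenberg}, and Boon, Boxma, Kella and Miyazawa \cite{bbkm} derive general queue length relations by summing the increments of a test function. Exponential test functions also underlie the martingale of Baccelli and Makowski \cite{baccelli} and the transform method \cite{varma}. The passage from customer counts to waiting times in Lemma \ref{own} is the usual argument for the distributional form of Little's law \cite{keilson}. What we add is the observation that one sum over one cycle, at one choice of weights, already gives the result. There is no functional equation to solve, no recursion over the levels, and no need to keep track of the other queues.

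Section \ref{general} describes the model and its steady state. Section \ref{priorities} contains the proofs for gated and exhaustive service, followed by the mean waiting times. Section \ref{global} treats globally gated service, and Section \ref{example} works through the argument in a small example.

\section{The polling model}\label{general}

A customer of level $k$ in $Q_i$ is said to be of type $ik$; level $1$ has the highest priority. Type $ik$ customers arrive in a Poisson stream of rate $\lambda_{ik}>0$. Their service times are distributed as $B_{ik}$, with LST $\beta_{ik}(\cdot)$ and a finite positive mean. We put $\rho_{ik}=\lambda_{ik}E(B_{ik})$, $\rho_i=\sum_k\rho_{ik}$ and $\rho=\sum_i\rho_i$. The switch from $Q_i$ to the next queue takes a time $S_i$ with LST $\sigma_i(\cdot)$, and $S=S_1+\dots+S_N$. All arrival streams, service times and switch-over times are independent. We assume throughout that $\rho<1$ and $0<E(S)<\infty$.

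Under \emph{gated} service a visit to $Q_i$ serves the customers found there at its beginning. Under \emph{exhaustive} service it lasts until $Q_i$ is empty. Each queue may use either rule. In a \emph{globally gated} system each round serves the customers present when the server reaches $Q_1$. In every case the server takes the eligible customers by priority, and by order of arrival within a level. Services are not interrupted, except in Remark \ref{preemptive}. The waiting time $W_{ik}$ runs from arrival to the start of service.

\subsection{Cycle time}

Fix a queue $Q_i$. We let a \emph{cycle} start at a visit beginning at $Q_i$ if $Q_i$ is gated, at a visit completion at $Q_i$ if $Q_i$ is exhaustive, and at a visit beginning at $Q_1$ in the globally gated system. Let $\gamma_i(\cdot)$ be the steady-state LST of the time $C_i$ between successive visit beginnings at $Q_i$. Let $\widetilde I_i(\cdot)$ be that of the intervisit time $I_i$, from a visit completion at $Q_i$ to the next visit beginning there.

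Reordering the services within a visit changes neither its length nor the set of customers served. Cycle and intervisit times are therefore those of the model without priorities. From the theory of that model we use only the existence of the steady state, which the theorems presuppose: for $\rho<1$ the queue lengths at cycle beginnings form an ergodic Markov chain, and the stationary mean cycle time is $E(C)=E(S)/(1-\rho)$ \cite{resing,bly}. As in \cite{bab}, the results are stated in terms of $\gamma_i$ and $\widetilde I_i$. Explicit expressions for these are collected in \cite[Section 2]{bab}, but play no part in our proofs.

\subsection{Averages over a cycle}

Start the system in steady state at the beginning of a cycle. ``The cycle'' will always mean the second one, so that all customers of $Q_i$ served in it arrive after time $0$. They are the arrivals of that same cycle under exhaustive service, and those of the preceding cycle otherwise. By Wald's identity,
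\begin{equation}\label{count}
E(\text{number of type $il$ services in the cycle})=\lambda_{il}E(C).
\end{equation}
Hence the mean visit time is $\rho_iE(C)$, and $E(I_i)=(1-\rho_i)E(C)$.

Number the type $ik$ arrivals after time $0$ by $n=1,2,\dots$. Let $W^{(n)}$ be the waiting time of customer $n$, and let $J_n$ be the indicator that this customer is served in the cycle. The steady-state waiting time distribution is the average over customers, that is,
\begin{equation}\label{average}
E\Big[\sum_n J_n\,\ee^{-\omega W^{(n)}}\Big]=\lambda_{ik}E(C)\,E[\ee^{-\omega W_{ik}}].
\end{equation}

\section{The priority polling model with gated or exhaustive queues}\label{priorities}

Fix a level $k$ in $Q_i$. The subscripts $H$ and $L$ refer to the levels $l<k$ and $l>k$ of this queue. Thus $\lambda_H=\sum_{l<k}\lambda_{il}$, $\rho_H=\sum_{l<k}\rho_{il}$ and $\lambda_H\beta_H=\sum_{l<k}\lambda_{il}\beta_{il}$, and likewise for $L$. We abbreviate
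\[
a_k(s)=\lambda_{ik}(1-\beta_{ik}(s)),\qquad a_H(s)=\lambda_H(1-\beta_H(s)),\qquad a_L(s)=\lambda_L(1-\beta_L(s)).
\]
Terms that refer to an empty set of levels are zero. For $s\ge0$ we have $0\le a_k(s)\le\rho_{ik}s$ and $0\le a_H(s)\le\rho_Hs$.

\subsection{Queue lengths at service epochs}

Give every type $il$ customer a weight $z_l\in[0,1]$, with $z_l=1$ for $l>k$. Let $\Phi$ be the product of the weights of all customers in $Q_i$, including one in service, and put
\begin{equation}\label{parameters}
\omega=\lambda_{ik}(1-z_k),\qquad s=\sum_{l\le k}\lambda_{il}(1-z_l).
\end{equation}
By the generating function of the Poisson distribution, the product of the weights that arrive in an interval of length $t$ has mean $\ee^{-st}$.

Suppose that a type $il$ service begins, and let $R$ be the product of the weights of the \emph{other} customers in $Q_i$. At that moment $\Phi=z_lR$. After the service the factor $z_l$ has been replaced by the weights of the new arrivals, whose product has mean $\beta_{il}(s)$. So, given the past,
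\begin{equation}\label{step}
\text{the mean increment of $\Phi$ over a type $il$ service is } R\,(\beta_{il}(s)-z_l).
\end{equation}
Let $\Delta_l$ be the expected sum of the increments of $\Phi$ over the type $il$ services in the cycle. In computing $\Delta_l$ we may replace each increment by \eqref{step}. Indeed, the level of a service and the cycle to which it belongs are known when it begins, the increments are bounded by $1$, and their number has finite mean.

\begin{lemma}\label{own}
If $Q_i$ is exhaustive, or if $z_l=1$ for all $l<k$, then
\begin{equation}\label{deltak}
\Delta_k=(\omega-a_k(s))\,E(C)\,E[\ee^{-\omega W_{ik}}].
\end{equation}
\end{lemma}

\begin{proof}
When type $ik$ customer $n$ enters service, customers of higher priority are absent or have weight $1$. So $R=z_k^{M_n}$, where $M_n$ counts the type $ik$ arrivals during the wait of customer $n$. Deleting all type $ik$ arrivals after $n$ changes nothing that the server does before serving $n$. Hence $(J_n,W^{(n)})$ is independent of this later Poisson stream, and
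\[
E[J_nz_k^{M_n}]=E[J_n\ee^{-\omega W^{(n)}}].
\]
Sum over $n$, and use \eqref{average}, \eqref{step} and $\lambda_{ik}(\beta_{ik}(s)-z_k)=\omega-a_k(s)$.
\end{proof}

\subsection{Waiting times}

Each theorem follows by computing $\Delta_k$ in a second way.

\subsubsection*{Gated service}

\begin{theorem}[{\cite[Theorem 3.2]{bab}}]\label{gated}
If $Q_i$ is gated, then for all $\omega>0$,
\begin{equation}\label{lstgated}
E[\ee^{-\omega W_{ik}}]=\frac{\gamma_i\big(a_H(\omega)+a_k(\omega)\big)-\gamma_i\big(\omega+a_H(\omega)\big)}{(\omega-a_k(\omega))\,E(C)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $0<\omega<\lambda_{ik}$. Take $z_k=1-\omega/\lambda_{ik}$ and all other weights equal to $1$, so that $s=\omega$. Let $C_i$ be the length of the preceding cycle, and let $U_H$ and $U_k$ be the amounts of higher priority work and type $ik$ work that arrived at $Q_i$ during it. These arrivals do not affect $C_i$. Given $C_i$, the two streams are thus independent Poisson streams, and $U_H$ and $U_k$ have LSTs $\ee^{-a_H(\omega)C_i}$ and $\ee^{-a_k(\omega)C_i}$.

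The type $ik$ services form one block, possibly empty, from time $U_H$ to time $U_H+U_k$ of the visit. Their increments add up to the change in $\Phi$ over this block. The type $ik$ customers present at its start are those who arrived during $C_i$ and $U_H$. The ones present at its end are those who arrived during $U_H$ and $U_k$. Therefore
\begin{equation}\label{block}
\begin{aligned}
\Delta_k&=E[\ee^{-\omega(U_H+U_k)}]-E[\ee^{-\omega(C_i+U_H)}]\\
&=\gamma_i\big(a_H(\omega)+a_k(\omega)\big)-\gamma_i\big(\omega+a_H(\omega)\big).
\end{aligned}
\end{equation}
Lemma \ref{own} now gives \eqref{lstgated}, since $\omega-a_k(\omega)\ge(1-\rho_{ik})\omega>0$. Both sides of \eqref{lstgated} are real-analytic on $(0,\infty)$, so it holds for all $\omega>0$.
\end{proof}

\subsubsection*{Exhaustive service}

The result involves the root $\pi_H(\omega)\in(0,1]$ of
\begin{equation}\label{root}
\pi_H(\omega)=\beta_H\big(\omega+\lambda_H(1-\pi_H(\omega))\big).
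\end{equation}
It is the LST of a high priority busy period, but we use only the equation.

\begin{theorem}[{\cite[Theorem 3.3]{bab}}]\label{exhaustive}
If $Q_i$ is exhaustive, then for all $\omega>0$, with $s=\omega+\lambda_H(1-\pi_H(\omega))$,
\begin{equation}\label{lstexhaustive}
E[\ee^{-\omega W_{ik}}]=\frac{(1-\widetilde I_i(s))/E(C)+a_L(s)}{\omega-a_k(s)}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{root} we have $\omega=s-a_H(s)$, so we may take $s>0$ as the free variable. Let first $s<\lambda_{ik}$, so that $0<\omega<\lambda_{ik}$, and choose
\[
z_l=\beta_{il}(s)\quad(l<k),\qquad z_k=1-\omega/\lambda_{ik}.
\]
These weights satisfy \eqref{parameters}. The cycle consists of an intervisit period and the services in $Q_i$, and their mean contributions to the change in $\Phi$ are as follows.
\begin{itemize}
\item The intervisit period starts with $Q_i$ empty, and its length does not depend on the arrivals at $Q_i$ during it. It contributes $\widetilde I_i(s)-1$.
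\item The levels $l<k$ contribute $0$, by \eqref{step} and the choice of $z_l$.
\item Level $k$ contributes \eqref{deltak}.
\item A service at a level $l>k$ starts only when the levels $1,\dots,k$ are empty, so $R=z_l=1$. By \eqref{count} and \eqref{step}, these levels together contribute $-a_L(s)E(C)$.
\end{itemize}
The queue is empty at both ends of the cycle, so the contributions add up to zero:
\begin{equation}\label{balance}
\widetilde I_i(s)-1+(\omega-a_k(s))\,E(C)\,E[\ee^{-\omega W_{ik}}]-a_L(s)E(C)=0.
\end{equation}
The left side is real-analytic in $s>0$, so \eqref{balance} holds for all $s>0$. Since $\omega-a_k(s)\ge(1-\rho_H-\rho_{ik})s>0$, it gives \eqref{lstexhaustive}.
\end{proof}

\begin{remark}
Equation \eqref{lstexhaustive} is the form of the result used in \cite{kella}. The theorem in \cite{bab} displays it as
\[
\frac{(1-\rho_{ik}^*)\,\omega}{\omega-a_k(s)}
\left[\frac{1-\rho_i}{c}\cdot\frac{1-\widetilde I_i(s)}{\omega E(I_i^*)}+\frac{\rho_L}{c}\cdot\frac{1-\beta_L(s)}{\omega E(B_L^*)}\right],
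\]
where $c=1-\rho_H-\rho_{ik}$ and
\[
1-\rho_{ik}^*=\frac{c}{1-\rho_H},\qquad E(I_i^*)=\frac{(1-\rho_i)E(C)}{1-\rho_H},\qquad E(B_L^*)=\frac{\rho_L/\lambda_L}{1-\rho_H}.
\]
Inserting these constants and cancelling gives \eqref{lstexhaustive}, so the two statements are the same.
\end{remark}

\begin{remark}\label{preemptive}
If $Q_i$ is exhaustive and its priorities are \emph{preemptive resume}, the time until first entry into service satisfies \eqref{lstexhaustive} with $a_L(s)$ replaced by $\rho_Ls$. This is the formula of \cite[Remark 3.6]{bab} after cancellation.

To prove it, note that type $ik$ customer $n$ first enters service as soon as the server is at $Q_i$ and no higher priority or earlier type $ik$ customer is present. Until then, all time spent at $Q_i$ while such customers are present goes to them. This remains true, and the visit periods remain the same, if the levels $1,\dots,k$ interrupt only the lower levels and not each other. That change therefore preserves $W^{(n)}$, and after it only the last item in the proof is different.

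Lower priority service occupies a mean time $\rho_LE(C)$ per cycle, during which $\Phi=1$. It is interrupted at rate $\lambda_{il}$ by an arrival of level $l\le k$, which changes $\Phi$ by $z_l-1$. By \eqref{parameters}, its contribution is $-\rho_LE(C)s$, as claimed.
\end{remark}

\subsection{Moments}

Assume nonpreemptive service, and that the second moments below are finite. The right side of \eqref{lstgated} is $(\gamma_i(u)-\gamma_i(v))/((v-u)E(C))$, where $u\sim(\rho_H+\rho_{ik})\omega$ and $v\sim(1+\rho_H)\omega$ as $\omega\downarrow0$. In \eqref{lstexhaustive} the denominator is $s-a_H(s)-a_k(s)$, and $\omega\sim(1-\rho_H)s$. Expansion at zero gives the known means \cite{wierman,bab}:
\begin{align*}
&Q_i\text{ gated:}& E(W_{ik})&=(1+2\rho_H+\rho_{ik})\,\frac{E(C_i^2)}{2E(C)},\\
&Q_i\text{ exhaustive:}& E(W_{ik})&=\frac{E(I_i^2)/E(C)+\sum_{l=1}^{K_i}\lambda_{il}E(B_{il}^2)}{2(1-\rho_H)(1-\rho_H-\rho_{ik})}.
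\end{align*}

\section{Globally gated service}\label{global}

The type $ik$ services again form one block, which now also comes after the visits to $Q_1,\dots,Q_{i-1}$. Put
\[
b(\omega)=a_H(\omega)+\sum_{j<i}\sum_{l=1}^{K_j}\lambda_{jl}(1-\beta_{jl}(\omega)).
\]

\begin{theorem}[{\cite[Section 4.3]{bab}}]
In the globally gated system, for all $\omega>0$,
\[
E[\ee^{-\omega W_{ik}}]=\prod_{j<i}\sigma_j(\omega)\cdot\frac{\gamma_1\big(b(\omega)+a_k(\omega)\big)-\gamma_1\big(\omega+b(\omega)\big)}{(\omega-a_k(\omega))\,E(C)}.
\]
\end{theorem}

\begin{proof}
Follow the proof of Theorem \ref{gated}, with $C_1$ in place of $C_i$. Replace $U_H$ by the time $U$ from the beginning of the cycle to the start of the block. This time consists of $S_1,\dots,S_{i-1}$ and the work that arrived during $C_1$ at $Q_1,\dots,Q_{i-1}$ and at the higher levels of $Q_i$. No arrival during $C_1$ affects $C_1$. Given $C_1$, the time $U$ is therefore independent of the type $ik$ arrivals during $C_1$ and of their service times, and has LST $\ee^{-b(\omega)C_1}\prod_{j<i}\sigma_j(\omega)$. Equation \eqref{block} becomes
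\[
\Delta_k=\prod_{j<i}\sigma_j(\omega)\,\Big[\gamma_1\big(b(\omega)+a_k(\omega)\big)-\gamma_1\big(\omega+b(\omega)\big)\Big].
\]
Lemma \ref{own} and analyticity finish the proof as before.
\end{proof}

\section{Numerical example}\label{example}

Take a single exhaustive queue with three levels, each with arrival rate $\frac14$. Let all service and switch-over times be exponential with mean $1$. Then $E(C)=4$, so a cycle contains on average one service of each level. For the middle level and $s=\frac14$ we find $\omega=\frac15$ and $(z_1,z_2,z_3)=(\frac45,\frac15,1)$. The product of the weights arriving during a service or a switch has mean $\frac45$. Listing the switch and the three levels in that order, \eqref{balance} reads
\[
\big(\tfrac45-1\big)+\big(\tfrac45-\tfrac45\big)+\big(\tfrac45-\tfrac15\big)E[\ee^{-W_{12}/5}]+\big(\tfrac45-1\big)=0,
\]
so that $E[\ee^{-W_{12}/5}]=\frac23$.

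\begin{thebibliography}{99}

\bibitem{baccelli} F. Baccelli and A.M. Makowski. Dynamic, transient and stationary behavior of the $M/GI/1$ queue via martingales. \emph{Annals of Probability}, 17:1691--1699, 1989.

\bibitem{bab} M.A.A. Boon, I.J.B.F. Adan and O.J. Boxma. A polling model with multiple priority levels. \emph{Performance Evaluation}, 67:468--484, 2010. arXiv:1408.0282.

\bibitem{bbkm} M.A.A. Boon, O.J. Boxma, O. Kella and M. Miyazawa. Queue-length balance equations in multiclass multiserver queues and their generalizations. \emph{Queueing Systems}, 86:277--299, 2017. arXiv:1705.00457.

\bibitem{bly} O.J. Boxma, H. Levy and U. Yechiali. Cyclic reservation schemes for efficient operation of multiple-queue single-server systems. \emph{Annals of Operations Research}, 35:187--208, 1992.

\bibitem{eisenberg} M. Eisenberg. Queues with periodic service and changeover time. \emph{Operations Research}, 20:440--451, 1972.

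\bibitem{fuhrmann} S.W. Fuhrmann and R.B. Cooper. Stochastic decompositions in the $M/G/1$ queue with generalized vacations. \emph{Operations Research}, 33:1117--1129, 1985.

\bibitem{keilson} J. Keilson and L.D. Servi. The distributional form of Little's law and the Fuhrmann-Cooper decomposition. \emph{Operations Research Letters}, 9:239--247, 1990.

\bibitem{kella} O. Kella and U. Yechiali. Priorities in $M/G/1$ queue with server vacations. \emph{Naval Research Logistics}, 35:23--34, 1988.

\bibitem{kesten} H. Kesten and J.Th. Runnenburg. Priority in waiting line problems I, II. \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen, Series A}, 60:312--336, 1957.

\bibitem{miller} R.G. Miller, Jr. Priority queues. \emph{Annals of Mathematical Statistics}, 31:86--103, 1960.

\bibitem{ramakrishna} S. Ramakrishna, E. Peng and Z. Scully. Priority scheduling in the $M/G/1$ with preemption overhead. arXiv:2605.01522, 2026.

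\bibitem{resing} J.A.C. Resing. Polling systems and multitype branching processes. \emph{Queueing Systems}, 13:409--426, 1993.

\bibitem{shanthikumar} J.G. Shanthikumar. Level crossing analysis of priority queues and a conservation identity for vacation models. \emph{Naval Research Logistics}, 36:797--806, 1989.

\bibitem{takacs} L. Tak\'acs. Priority queues. \emph{Operations Research}, 12:63--74, 1964.

\bibitem{varma} S.M. Varma, P. Jhunjhunwala, D. Hurtado-Lange and S.T. Maguluri. Transform method for stochastic processing and matching networks. arXiv:2607.22618, 2026.

\bibitem{wierman} A. Wierman, E.M.M. Winands and O.J. Boxma. Scheduling in polling systems. \emph{Performance Evaluation}, 64:1009--1028, 2007.

\end{thebibliography}

\end{document}
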